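# Graph selection in polynomial time: polynomial gaps to the oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage procedures such as GGMselect build a family of candidate graphs with fast algorithms, and then select a graph that is nearly the best in this family. We ask how good the family itself can be. We assume that NP ⊄ BPP, take the sample size $n$ to be a fixed power of the number $p$ of variables, and allow covariances with a polynomial condition number. For every polynomial-time family, there are then sparse Gaussian graphical models on which, with probability at least $1/2$, all the candidates have a prediction risk more than $p^{1/37}$ times that of the true graph. When $n\le p^{0.36}$, this factor can be any fixed power of $p$, whereas exhaustive search loses only $\log p$. If the graph must carry the joint law, the obstruction appears at degree three. No polynomial-time procedure finds, for all models of degree three, a graph of degree at most $p^{1/37}$ that carries a law within total variation distance $1-1/p$ of the truth. Both results rest on an elementary proof that the sparsest solution of a real linear system is NP-hard to approximate within a polynomial factor.

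## 1. Introduction

Gene networks are usually inferred from far fewer experiments than there are genes. Sparsity makes this possible in principle, but sparse graphs are too numerous to be examined one by one. Practical methods therefore inspect a short list of graphs, and their accuracy is limited by what the list contains.

We work in the Gaussian graphical model. We observe $n$ independent copies of a centered Gaussian vector $X\in\mathbb R^p$, with law $\mathbb P_\Sigma$ and non-singular covariance $\Sigma$. The graph $G_\Sigma$ joins two nodes $a$ and $b$ when $(\Sigma^{-1})_{ab}\ne0$.

Giraud [6] estimates $G_\Sigma$ by minimizing a penalized criterion over all graphs of small degree. To avoid this search, Giraud, Huet and Verzelen [7] minimize the criterion over a data-driven family $\widehat{\mathcal G}$, obtained for instance from the lasso [13] or from low-order partial correlations [19]. Their oracle inequality shows that the selected graph is, up to a factor $\log p$, as good as the best graph in $\widehat{\mathcal G}$. It needs no restricted eigenvalue condition and no lower bound on the strength of the edges. It leaves open whether some fast family always contains a graph comparable to $G_\Sigma$.

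Three groups of results bear on this question. The first gives efficient algorithms under additional assumptions. Graphs of bounded degree can be recovered in polynomial time when their partial correlations are bounded away from zero [14], and faster methods exist for attractive and walk-summable models [10].

The second group consists of worst-case lower bounds for sparse regression. Natarajan [15] proved NP-hardness, and Zhang, Wainwright and Jordan [20] bounded from below the prediction risk of efficient estimators that keep the exact sparsity. With $m$ covariates, relaxing the sparsity by a factor $2^{\log^{1-\varepsilon}m}$ does not help, unless NP has quasi-polynomial algorithms [1, 2, 5]. The closest work to ours is that of Foster, Karloff and Thaler [5]. They reach a factor $m^{\Omega(1)}$, but only under a strengthening of the projection games conjecture (their Theorems 3 and 5).

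The third group treats Gaussian designs. These lower bounds rely on lattice assumptions [8] or on the low-degree heuristic [12], or they concern specific algorithms [11].

We prove two lower bounds under the sole complexity assumption NP ⊄ BPP.

1. For the prediction risk of [7], the best graph of any polynomial-time family can be polynomially worse than $G_\Sigma$. In high dimension, no polynomial factor is enough.
2. Models of degree three cannot be fitted in polynomial time by graphs of degree $p^{1/37}$, even very roughly and even with a non-Gaussian law.

In both cases the data come exactly from a sparse Gaussian graphical model. The main step removes the projection games conjecture from the polynomial gap for real linear systems. To our knowledge, this step and the two lower bounds are new.

Several ingredients are borrowed. Umans [17] obtained polynomial gaps without the PCP theorem, by encoding a witness so that a small set of symbols is compatible with few witnesses. Expressing connectivity by a linear system is classical [9]. Replacing a variable by tightly coupled copies is the device of Kelner, Koehler, Meka and Rohatgi [11] for graph minors. For the related closest vector problem, almost-polynomial hardness is proved in [4]. Polynomial hardness for that problem and for binary decoding was announced in [16]. As we recall it, that reduction also indexes its unknowns by the points and values of a polynomial, and then uses power sums in characteristic two. Our argument counts walks instead, which allows real coefficients.

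Section 2 defines the risks and the procedures, and Section 3 states the results. The statistical proofs are in Section 4. The linear system on which they rely is built and analysed in Section 5.

*Notations.* We write $\mathrm{ne}_G(a)$ for the neighborhood of $a$ in $G$, $d_a(G)$ for its size, and $\deg(G)=\max_a d_a(G)$. We set $\sigma_a^2=1/(\Sigma^{-1})_{aa}$. The norm $\|\cdot\|$ is Euclidean, $\|w\|_0$ counts the non-zero entries of $w$, and $\mathrm{TV}\in[0,1]$ is the total variation distance. Finally, $\mathcal S_p(C)$ is the set of $p\times p$ covariance matrices whose eigenvalues lie in $[p^{-C},p^C]$.

## 2. Estimation procedures

### 2.1. Risk of a graph

Let $\theta_a$ be the vector of coefficients of the regression of $X_a$ on the other variables. The risk used in [7] is
$$\mathrm{MSEP}(\widetilde\theta)=\sum_a\mathbb E\,\|\Sigma^{1/2}(\widetilde\theta_a-\theta_a)\|^2 .$$
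For a graph $G$, set
$$v_a(G)=\mathrm{Var}(X_a\mid X_{\mathrm{ne}_G(a)}),\qquad \mathrm{bias}(G)=\sum_a\big(v_a(G)-\sigma_a^2\big).$$
Every estimate supported on $G$ has a loss of at least $\mathrm{bias}(G)$. Let $\widehat\theta_G$ be the least-squares estimator on $G$. For a fixed graph of degree at most $n-2$, the mean of the inverse Wishart law gives
$$\mathrm{MSEP}(\widehat\theta_G)=\mathrm{bias}(G)+\sum_a\frac{v_a(G)\,d_a(G)}{n-d_a(G)-1}.\tag{1}$$
As in the oracle term of [7], we evaluate this function of $G$ at the members of a random family. Our benchmark is
$$R^*=\max\Big\{\mathrm{MSEP}(\widehat\theta_{G_\Sigma}),\ \frac1n\sum_a\sigma_a^2\Big\}.$$

We also consider the laws that a graph can carry. For a set $I$ of nodes, let $\partial I$ be the set of its neighbors outside $I$. A law is *Markov for $G$* if, for every $I$, the vector $X_I$ is independent of the remaining variables conditionally on $X_{\partial I}$. Non-singular Gaussian graphical models on $G$ have this property.

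### 2.2. Fast families of candidate graphs

Throughout, $\nu>0$ is a fixed rational number and $n=\lfloor p^\nu\rfloor$. A *fast procedure* is a randomized algorithm that reads the sample, rounded to polynomially many binary digits, and prints a family $\widehat{\mathcal G}$ of graphs in time polynomial in $p$.

This covers the C01 family of [7], its other families when their computation is stopped after polynomially many steps, and their unions. It also covers any polynomial-time estimator of a single graph.

The assumption NP ⊄ BPP means that 3-colorability has no randomized polynomial-time algorithm with bounded error.

## 3. Theoretical results

### 3.1. A lower bound for the oracle of a fast family

**Theorem 3.1.** *Assume that NP ⊄ BPP, and fix an integer $B\ge1$. There is a constant $C=C(\nu,B)$ with the following property. For every fast procedure and for infinitely many $p$, there is $\Sigma\in\mathcal S_p(C)$ such that $\deg(G_\Sigma)\le n^{0.98}$, at most one node of $G_\Sigma$ has degree larger than three, and with probability at least $1/2$:*

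*(i) every $G\in\widehat{\mathcal G}$ of degree at most $n-2$ satisfies $\mathrm{MSEP}(\widehat\theta_G)>p^{1/37}R^*$;*

*(ii) if $\nu\le0.36$, every $G\in\widehat{\mathcal G}$ of degree at most $n$ satisfies $\mathrm{bias}(G)>p^BR^*$.*

These models are statistically easy. Their degree is far below the limit of order $n/\log p$ required in [7]. Hence Proposition 3.1 of [7], applied to all graphs of degree at most $n^{0.98}$, gives a risk $O(R^*\log p)$. Its residual term is exponentially small on $\mathcal S_p(C)$.

Part (i) shows that the oracle term in Theorem 3.2 of [7] cannot be brought close to $R^*$ by any choice of fast family, however large $\nu$ is. For $n\ge2p$ the complete graph has risk at most $2pR^*$, by (1). In that regime the price of polynomial time is therefore a power of $p$, with an exponent between $1/37$ and $1$.

Part (ii) concerns the bias, so it applies to every selection criterion and every way of refitting. Any estimator supported on a graph of $\widehat{\mathcal G}$ of degree at most $n$ has risk at least $p^BR^*/2$.

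### 3.2. Models of degree three

In Theorem 3.1 the degree grows with $n$. When the degree is three, each neighborhood can be searched exhaustively in polynomial time. This does not suffice to find a sparse graph that carries the joint law.

**Theorem 3.2.** *Assume that NP ⊄ BPP, and fix an integer $B\ge1$. There is a constant $C=C(\nu,B)$ with the following property. For every fast procedure and for infinitely many $p$, there is $\Sigma\in\mathcal S_p(C)$ with $\deg(G_\Sigma)\le3$ such that, with probability at least $1/2$,*
$$\mathrm{TV}(\mathbb M,\mathbb P_\Sigma)>1-p^{-B}$$
*for every $G\in\widehat{\mathcal G}$ of degree at most $p^{1/37}$ and every law $\mathbb M$, Gaussian or not, that is Markov for $G$.*

Without a limit on time, $O(p\log p)$ observations suffice to estimate a model of degree three to any fixed accuracy in total variation [3]. Projecting the estimate on the class then gives a model of degree three. For $\nu>1$, the obstruction is thus purely computational.

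The theorem also complements the recovery result of [14]. One might hope to dispense with the minimal partial correlation by asking only for a sparse graph that fits the law. This fails even when the degree may increase from three to a power of $p$.

Both theorems are worst-case statements. The models have nearly collinear variables and very weak edges, so they lie outside the consistency theorem of [7]. We make no claim about bounded condition numbers or about estimators that are not tied to a sparse graph. The exponents have not been optimized.

### 3.3. Sparse solutions of real linear systems

The next statement is unconditional.

**Theorem 3.3.** *Let $\varepsilon>0$. A randomized polynomial-time algorithm maps any graph $F$ with $N\ge2$ vertices to a matrix $A$, a vector $y$ and integers $k,k'$. The matrix has $m\ge N$ columns, at most $m$ rows, and entries in $\{-1,0,1\}$. The vector has entries in $\{0,1\}$, and*
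$$m^{2/3-\varepsilon}\le k\le m^{2/3+\varepsilon},\qquad k'\ge k\,m^{1/18-\varepsilon}.$$

*(a) If $F$ is 3-colorable, then $A\beta=y$ for some $\beta$ with $\|\beta\|_0\le k$ and $\max_j|\beta_j|\le m$.*

*(b) Otherwise, with probability at least $0.99$, we have $\|Aw-y\|^2\ge1/m$ for all $w\in\mathbb R^m$ with $\|w\|_0\le k'$.*

*Moreover, approximating the sparsest real solution of an integer linear system with $m$ unknowns within a factor $m^{1/18-\varepsilon}$ is NP-hard under deterministic reductions.*

The idea is to write a coloring as a walk through polynomials over a finite field. Each pair of field points requires a walk that looks correct at these two points, and one pays for every distinct evaluation that is used. A true coloring serves all pairs at once. Without one, a small budget allows only a few polynomials to be available at many points. Almost every walk must leave this small set, and its exits are too few to serve all pairs.

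## 4. Proofs

We apply Theorem 3.3 with $\varepsilon=10^{-3}$. Adding isolated vertices to $F$, we may assume that $m$ is as large as needed. For $S\subset\{1,\dots,m\}$, let $\rho(S)$ be the squared distance from $y$ to the span of the columns of $A$ indexed by $S$. We call $S$ a *certificate* if $|S|\le k'$ and $\rho(S)<1/m$. This can be checked in polynomial time.

### 4.1. From a linear system to a Gaussian sample

Let $r\in\{1,k\}$. The *hub* consists of the nodes $(0,i)$, $0\le i<r$. For each $1\le j\le m$ we add nodes $(j,i)$, $0\le i\le m$. This makes $p_0=r+m(m+1)$ nodes, which we complete with $p-p_0$ padding nodes. Since $m^2\le p_0\le2m^2$, Theorem 3.3 gives, for large $m$,
$$k\le p_0^{0.34},\qquad k'\ge p_0^{0.36},\qquad k'\ge4k\,p_0^{1/37}.\tag{2}$$
We fix the scales
$$s=p^{-3B-1},\qquad\delta=\frac{s}{np^2},\qquad\Lambda=\frac{2p}{\delta^2},\qquad\eta=\frac1{n\Lambda^2p^2}.$$

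Let $g$, $\zeta$, $\xi$ be independent standard Gaussian vectors of suitable dimensions, and put
$$U_0=y^Tg+s\xi,\qquad(U_1,\dots,U_m)^T=A^Tg+\delta\zeta.\tag{3}$$
Set $X_{(j,0)}=U_j$ for $0\le j\le m$. The increments $X_{(j,i)}-X_{(j,i-1)}$ and the padding variables are independent $\mathcal N(0,\eta^2)$ variables, independent of $U$. Call $\mathbb Q$ the law of $X$.

This law depends on $A$ and $y$, but not on a solution of the system. A rounded $n$-sample of $\mathbb Q$ can be drawn in polynomial time, up to an error $0.01$ in total variation, by generating the Gaussian variables with enough extra digits.

Write $Y=X_{(0,0)}$. For a set $I$ of nodes outside the hub, let $S(I)$ be the set of $j\ge1$ such that $I$ contains some node $(j,i)$. Thus $|S(I)|\le|I|$. The next lemma is proved in Section 4.4.

**Lemma 4.1.** *Let $\beta$ be as in Theorem 3.3(a), and set $Z=\sum_j\beta_jX_{(j,0)}$. There is $\Sigma\in\mathcal S_p(C)$, with $C=C(\nu,B)$, such that:*

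*(a) in $G_\Sigma$ all degrees are at most three, except that the hub has degree at most $k$ when $r=1$;*

*(b) $\mathrm{TV}(\mathbb Q^{\otimes n},\mathbb P_\Sigma^{\otimes n})\le0.1$;*

*(c) $\mathrm{Var}_\Sigma(Y\mid X_I)\ge\rho(S(I))/2$ for every set $I$ of nodes outside the hub;*

*(d) $\mathbb E_\Sigma(Y-Z)^2\le2s^2$, and $\sigma_a^2\le\eta^2$ outside the hub. When $r=1$, the hub has $\sigma_a^2=s^2$.*

Both theorems use the following test.

> **Coloring test**
> 1. Compute $(A,y,k,k')$ from $F$.
> 2. Run the fast procedure on an $n$-sample of $\mathbb Q$.
> 3. For each $G\in\widehat{\mathcal G}$, let $I_G$ be the set of outside neighbors of the hub in $G$.
> 4. Accept if some $S(I_G)$ is a certificate.

If $F$ is not 3-colorable, the test accepts with probability at most $0.01$, by Theorem 3.3(b). Suppose that, whenever $F$ is 3-colorable, a sample of the law $\mathbb P_\Sigma$ of Lemma 4.1 yields a certificate with probability at least $1/2$. By Lemma 4.1(b), the test then accepts with probability at least $0.39$. Repeating it puts 3-colorability in BPP.

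It remains to show that a procedure contradicting either theorem yields such certificates.

### 4.2. Proof of Theorem 3.1

Suppose that, for all large $p$ and all $\Sigma$ in the stated class, $\widehat{\mathcal G}$ contains a graph violating (i) or (ii) with probability larger than $1/2$.

Take $r=1$ and $p=\lceil p_0^{\max(1,\,0.35/\nu)}\rceil$. Then $n\ge\lfloor p_0^{0.35}\rfloor$, so (2) gives $k\le n^{0.98}$ and $n\ge2k+2$. The matrix of Lemma 4.1 therefore belongs to the class. By (1) and Lemma 4.1(d),
$$R^*\le\frac2n\,(ks^2+3p\eta^2)\le\frac{4ks^2}n\le2s^2.\tag{4}$$

Let $G$ be a violating graph. We first check that $|I_G|\le k'$.

- If $\nu\le0.36$, then $|I_G|\le n\le p_0^{0.36}\le k'$.
- If $\nu>0.36$, then $p=p_0$ and $G$ violates (i). By (1) and (4), $s^2|I_G|/n\le4p^{1/37}ks^2/n$. Hence $|I_G|\le k'$, by (2).

In both cases $\mathrm{bias}(G)\le p^BR^*$, so that $\mathrm{Var}_\Sigma(Y\mid X_{I_G})\le3p^Bs^2$. Lemma 4.1(c) gives $\rho(S(I_G))\le6p^Bs^2<1/m$. Thus $S(I_G)$ is a certificate. ∎

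### 4.3. Proof of Theorem 3.2

We use a second lemma, also proved in Section 4.4.

**Lemma 4.2.** *Let $Y,Z$ be real variables and $V$ a random vector. Under $\mathbb P$, suppose that $\mathbb E|Y-Z|\le2s$ and that $Y$ given $V$ is Gaussian with variance $v>0$. Under $\mathbb M$, suppose that $Y$ and $Z$ are independent given $V$. Then*
$$\mathrm{TV}(\mathbb M,\mathbb P)\ge1-4(s/\sqrt v)^{1/3}.$$

Take $r=k$ and $p=p_0$, so that the model of Lemma 4.1 has degree at most three. Suppose that the theorem fails. Then, with probability larger than $1/2$, some $G\in\widehat{\mathcal G}$ of degree at most $p^{1/37}$ carries a Markov law $\mathbb M$ with $\mathrm{TV}(\mathbb M,\mathbb P_\Sigma)\le1-p^{-B}$.

The hub has $k$ nodes, so $|I_G|\le kp^{1/37}\le k'$. The variable $Y$ belongs to the hub, and $Z$ depends only on nodes outside it. They are therefore independent given $X_{I_G}$ under $\mathbb M$. Lemmas 4.1(d) and 4.2 give
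$$\mathrm{Var}_\Sigma(Y\mid X_{I_G})\le(4p^B)^6s^2=4^6p^{-2}.$$
By Lemma 4.1(c), $\rho(S(I_G))\le2\cdot4^6p^{-2}<1/m$. Thus $S(I_G)$ is a certificate. ∎

### 4.4. Lemmas

#### Proof of Lemma 4.1

**An intermediate law.** In (3), replace $U_0$ by
$$\sum_{j\ge1}\beta_jU_j+s\xi=y^Tg+\delta\beta^T\zeta+s\xi,$$
and call $\mathbb P'$ the resulting law of $X$. Conditionally on $(g,\zeta)$, this only shifts a Gaussian variable of variance $s^2$. Since $\|\beta\|^2\le m^3\le p^2$,
$$n\,\mathrm{KL}(\mathbb Q,\mathbb P')\le\frac{n\delta^2\|\beta\|^2}{2s^2}\le\frac1{p^2}.\tag{5}$$

Under $\mathbb P'$, the precision matrix $\Omega$ of $U$ is given by
$$u^T\Omega u=s^{-2}(u_0-\beta^Tu_{1:m})^2+u_{1:m}^T(A^TA+\delta^2\mathrm{Id})^{-1}u_{1:m}.$$
In particular, $\Omega_{0j}=0$ when $\beta_j=0$. Moreover,
$$\sum_{j,l}|\Omega_{jl}|\le\frac{p^2}{s^2}+\frac p{\delta^2}\le\Lambda,\qquad\mathrm{tr}(\Omega^{-1})\le(m+1)(m+2)\le\Lambda.$$

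For $x\in\mathbb R^p$, set $u_j=x_{(j,0)}$, and let $e$ collect the increments and the padding coordinates. The quadratic form of the precision matrix of $\mathbb P'$ is
$$\mathcal Q'(x)=u^T\Omega u+\eta^{-2}\|e\|^2.$$
Hence $\|u\|^2\le\Lambda\mathcal Q'(x)$ and $\|e\|^2\le\eta^2\mathcal Q'(x)$.

**Spreading the edges over the copies.** We define a form $\mathcal Q$ by modifying the off-diagonal terms of $u^T\Omega u$ in $\mathcal Q'$.

- For $1\le j<l\le m$, replace $u_ju_l$ by $x_{(j,l)}x_{(l,j)}$.
- For $\beta_j\ne0$, replace $u_0u_j$ by $x_{(0,i_j)}x_{(j,0)}$. Here $i_j=0$ if $r=1$, and the $i_j$ are distinct if $r=k$.

Each coordinate $x_{(j,i)}$ differs from $u_j$ by at most $\sqrt p\,\|e\|$. Therefore
$$|\mathcal Q-\mathcal Q'|\le\Lambda\big(2\sqrt p\,\|u\|\|e\|+p\|e\|^2\big)\le3\Lambda^2p\eta\,\mathcal Q'=\frac3{np}\,\mathcal Q'.\tag{6}$$
So $\mathcal Q$ is positive definite, and we let $\Sigma^{-1}$ be its matrix. The change of variables $x\mapsto(u,e)$ and its inverse have norm at most $p$. The numbers $\Lambda$ and $1/\eta$ are bounded by powers of $p$ that depend only on $\nu$ and $B$. This gives $\Sigma\in\mathcal S_p(C)$.

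**Conclusion.** Each node has at most two neighbors coming from increments. It has at most one further neighbor, except for the hub when $r=1$, which has at most $k$ neighbors in all. This proves (a).

By (6) and the inequality $t-\log(1+t)\le t^2$ for $|t|\le1/2$, we have $n\,\mathrm{KL}(\mathbb P',\mathbb P_\Sigma)\le9/(np)$. Together with (5) and Pinsker's inequality, this proves (b).

Under $\mathbb P'$, the vector $X_I$ is a function of $U_{S(I)}$ and of variables independent of $U$. Hence
$$\mathrm{Var}_{\mathbb P'}(Y\mid X_I)\ge\mathrm{Var}_{\mathbb P'}(U_0\mid U_{S(I)})\ge\min_{\mathrm{supp}(w)\subset S(I)}\|A(\beta-w)\|^2=\rho(S(I)).$$
By (6), the variances of any linear form under $\mathbb P'$ and $\mathbb P_\Sigma$ are within a factor two. This proves (c). It also proves the first claim of (d), since $Y-Z=s\xi$ under $\mathbb P'$. The other claims of (d) are read off the diagonal of $\mathcal Q$. ∎

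#### Proof of Lemma 4.2

Set $\kappa=(s/\sqrt v)^{1/3}$ and cut $\mathbb R$ into intervals of length $s/\kappa$. For a uniformly shifted grid, the $\mathbb P$-probability that $Y$ and $Z$ fall in different intervals is at most $\kappa\,\mathbb E|Y-Z|/s\le2\kappa$. Fix a shift for which this bound holds.

Given $V$, call an interval $J$ *heavy* if $\mathbb M(Y\in J\mid V)>\kappa$. There are at most $1/\kappa$ heavy intervals. Under $\mathbb P$, the variable $Y$ falls in one of them with probability at most $s/(\kappa^2\sqrt v)=\kappa$.

Consider the event that $Y$ and $Z$ fall in the same interval and that this interval is not heavy. Its probability under $\mathbb P$ is at least $1-3\kappa$. Conditioning on $(V,Z)$ shows that its probability under $\mathbb M$ is at most $\kappa$. ∎

## 5. Details for the linear system: proof of Theorem 3.3

Let $K=N^c$, where the integer $c=c(\varepsilon)$ is chosen at the end. Set $d=66N^3$, and take a prime $q$ with
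$$1024\,dK^3\le q\le2048\,dK^3.\tag{7}$$

### 5.1. Colorings as walks

Number the pairs $\alpha=(\text{vertex},\text{color})$ from $1$ to $3N$, and set $e_\alpha=\alpha+7N\alpha^2\le d$. The sum $e_\alpha+e_{\alpha'}$ determines $\alpha+\alpha'$ and $\alpha^2+\alpha'^2$, hence the unordered pair $\{\alpha,\alpha'\}$. This pair is *conflicting* if it gives the same color to two adjacent vertices of $F$. All other pairs, including those with $\alpha=\alpha'$, are *compatible*.

We define a sequence of $\ell\le7N^2$ steps. Each step offers three *moves*, which are pairs of polynomials in $\mathbb F_q[T]$.

- Each vertex of $F$ gives one step. Its moves are $(T^{e_\alpha},0)$, for the three indices $\alpha$ of this vertex.
- Each compatible pair $\{\alpha,\alpha'\}$ gives one step. Its moves are $(0,\,jT^{e_\alpha+e_{\alpha'}})$, for $j=0,1,2$.

Let $\mathcal H$ be the undirected graph on the triples $(i,P,R)$ with $0\le i\le\ell$, $\deg P\le d$ and $\deg R\le2d$. It joins $(i-1,P,R)$ to $(i,(P,R)+\mu)$ for each move $\mu$ of step $i$. Its degree is at most six. Its *origin* is $o=(0,0,0)$, and its *terminals* are the vertices $(\ell,P,P^2)$. This graph has exponential size and is used only in the analysis.

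**Lemma 5.1.** *If $F$ is 3-colorable, a path of length $\ell$ joins $o$ to a terminal. Otherwise, no walk joins $o$ to a terminal.*

*Proof.* Given a proper coloring, choose the corresponding move at each vertex of $F$. The square of the resulting polynomial $P$ involves only compatible pairs, with coefficients $1$ or $2$. The other moves can therefore be chosen so that $R=P^2$.

Conversely, consider a walk from $o$ to a terminal. It crosses each step once more forwards than backwards. At its end, $P=\sum_\alpha x_\alpha T^{e_\alpha}$, where the three coefficients of each vertex of $F$ sum to $1$. No move changes the coefficient of $R$ attached to a conflicting pair. Since $R=P^2$, we get $2x_\alpha x_{\alpha'}=0$ for every such pair. Give each vertex a color whose coefficient is non-zero. As $q$ is odd, this coloring is proper. ∎

### 5.2. Evaluation at two points

For $(t,t')\in\mathbb F_q^2$, we define a multigraph $H_{t,t'}$ on the triples $(i,z,z')$, with $0\le i\le\ell$ and $z,z'\in\mathbb F_q^2$. Each move $\mu$ of step $i$ gives an edge from $(i-1,z,z')$ to $(i,z+\mu(t),z'+\mu(t'))$. The *source* is $(0,0,0)$. The *sinks* are the vertices $(\ell,z,z')$ for which $z$ and $z'$ both belong to $\{(a,a^2):a\in\mathbb F_q\}$.

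Evaluation at $t$ and $t'$ maps $\mathcal H$ to $H_{t,t'}$. Every undirected walk from the source lifts to a walk from $o$, by applying the same moves in the same directions.

A *label* is a triple $(t,i,z)$, so there are $(\ell+1)q^3$ labels. The vertex $(i,z,z')$ of $H_{t,t'}$ *carries* the labels $(t,i,z)$ and $(t',i,z')$. Given a set $\mathcal L$ of labels, a vertex is *open* if both its labels are in $\mathcal L$.

**Lemma 5.2.** *Suppose that $F$ is not 3-colorable and that $|\mathcal L|\le Kq$. Then some $H_{t,t'}$ has no undirected path of open vertices from the source to a sink.*

*Proof.* For a vertex $x=(i,P,R)$ of $\mathcal H$, write
$$\lambda_t(x)=\big(t,i,(P(t),R(t))\big),\qquad E(x)=\{t\in\mathbb F_q:\lambda_t(x)\in\mathcal L\}.$$
Set $\tau=1/(16K)$ and $M=32K^2$. Call $x$ *popular* if $|E(x)|\ge\tau q$.

There are fewer than $M$ popular vertices. Indeed, two distinct vertices have the same label $\lambda_t$ for at most $2d$ values of $t$. With $M$ popular vertices, inclusion–exclusion and (7) would give
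$$|\mathcal L|\ge M\tau q-2d\binom M2>2Kq-dM^2\ge Kq.$$

Now let $(t,t')$ admit an open path from the source to a sink, and lift this path to $\mathcal H$. Every vertex $x$ of the lift satisfies $t,t'\in E(x)$. There are two cases.

- *The lift contains an unpopular vertex.* The first one is either $o$ or a neighbor of a popular vertex, which leaves at most $6M$ possibilities. Each accounts for at most $|E(x)|^2<\tau^2q^2$ pairs $(t,t')$.
- *All vertices of the lift are popular.* There are fewer than $M$ possibilities for the last vertex $(\ell,P,R)$. By Lemma 5.1, $R-P^2\ne0$, while $t$ and $t'$ are roots of this polynomial. Each possibility accounts for at most $(2d)^2\le\tau^2q^2$ pairs.

Thus at most $7M\tau^2q^2=\frac78q^2$ of the $q^2$ pairs admit an open path. ∎

### 5.3. The system

Let $H$ be the disjoint union of the graphs $H_{t,t'}$, with edges oriented by increasing $i$. It has $3\ell q^6$ edges. At most $2q^3$ vertices carry a given label, and they meet at most $h=12q^3$ edges.

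We need absolute constants $c_0\in\mathbb N$ and $\omega\in(0,1/2]$, and a matrix $\Phi$ of size $h'\times h$, with $h'=c_0h$, such that
$$\|\Phi f-u\|\ge\|f\|\qquad\text{for all }f\in\mathbb R^h\text{ and all }u\text{ with }\|u\|_0\le\omega h'.\tag{8}$$

A matrix of independent random signs has this property with probability at least $0.99$. Indeed, by Theorem 5.39 of [18], an $h''\times h$ sign matrix has smallest singular value at least $\sqrt{h''}-c_1\sqrt h-t$ with probability at least $1-2e^{-c_2t^2}$, where $c_1,c_2>0$ are absolute. Apply this with $t=\sqrt{h'}/4$ to each matrix obtained by deleting $\lfloor\omega h'\rfloor$ rows of $\Phi$. There are at most $(e/\omega)^{\omega h'}$ of them. For $\omega$ small and then $c_0$ large, with probability at least $0.99$, they all have smallest singular value at least $1$. This implies (8).

The unknowns are a real number $f_e$ for each edge $e$ of $H$, and a vector $u_\lambda\in\mathbb R^{h'}$ for each label $\lambda$. Let $f_\lambda\in\mathbb R^h$ list the values $f_e$ on the edges that meet a vertex carrying $\lambda$, completed with zeros. The system $Aw=y$, with $w=(f,u)$, is
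$$\sum_{e\text{ leaving }x}f_e-\sum_{e\text{ entering }x}f_e=\mathbf 1\{x\text{ is a source}\}\qquad\text{for every non-sink }x,\tag{9}$$
$$\Phi f_\lambda-u_\lambda=0\qquad\text{for every label }\lambda.\tag{10}$$
Its coefficients are in $\{-1,0,1\}$. It has
$$m=3\ell q^6+(\ell+1)q^3h'$$
unknowns and at most $m$ equations. We set
$$k=2(\ell+1)qh',\qquad k'=\lfloor\omega Kqh'\rfloor.$$

### 5.4. Conclusion

**Proof of (a).** Take the path $x_0,\dots,x_\ell$ of Lemma 5.1. Let $f$ be the indicator of its images in all the graphs $H_{t,t'}$, and set $u_\lambda=\Phi f_\lambda$. This solves (9) and (10), with entries bounded by $h\le m$.

The vector $f$ has $\ell q^2$ non-zero entries. The vector $f_\lambda$ vanishes unless $\lambda$ is one of the $(\ell+1)q$ labels $\lambda_t(x_i)$. The solution therefore has at most $\ell q^2+(\ell+1)qh'\le k$ non-zero entries.

**Proof of (b).** Assume (8), and let $w=(f,u)$ satisfy $\|w\|_0\le k'$. The set
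$$\mathcal L=\{\lambda:\|u_\lambda\|_0>\omega h'\}$$
has at most $Kq$ elements. Take the graph $H_{t,t'}$ given by Lemma 5.2. Let $W$ consist of its source and of all vertices joined to the source by an undirected path of open vertices. Then $W$ contains no sink.

Let $E_W$ be the set of edges with exactly one end in $W$. Each of them has an end that is not open, so it appears in $f_\lambda$ for some $\lambda\notin\mathcal L$. By (8),
$$\sum_{e\in E_W}f_e^2\le\sum_{\lambda\notin\mathcal L}\|f_\lambda\|^2\le\sum_\lambda\|\Phi f_\lambda-u_\lambda\|^2.$$

Write $\Delta_x$ for the residual of equation (9) at $x$. Summing these equations over $W$ cancels the inner edges, and leaves
$$1\le\sum_{x\in W}|\Delta_x|+\sum_{e\in E_W}|f_e|.$$
The right side has at most $(4\ell+1)q^4\le m$ terms. The Cauchy–Schwarz inequality now gives $1\le m\,\|Aw-y\|^2$.

**Size of the system.** Up to absolute constants, $q$, $m$, $k$ and $k'$ are of order $N^3K^3$, $\ell q^6$, $\ell q^4$ and $Kq^4$. Since $K=N^c$ and $\ell\le7N^2$,
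$$m=K^{18+O(1/c)},\qquad k=K^{12+O(1/c)},\qquad k'/k=K^{1+O(1/c)}.$$
For $c$ large enough, this gives the bounds of the theorem. For fixed $c$, the construction takes time polynomial in $N$.

**The deterministic version.** Take $h'=2h$, $\omega=1/2$ and the Vandermonde matrix $\Phi_{ij}=i^{j-1}$, whose entries have polynomially many digits. The solution in (a) still has at most $k$ non-zero entries.

Any $h$ rows of $\Phi$ are independent. Hence an exact solution with $\|w\|_0\le k'$ has $f_\lambda=0$ for all $\lambda\notin\mathcal L$. If $F$ is not 3-colorable, summing (9) over $W$ then gives $0=1$. So no such solution exists, which proves the last assertion. ∎

## References

[1] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.* 209, 1998.

[2] S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* 54, 1997.

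[3] L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.* 14, 2020. arXiv:1806.06887.

[4] I. Dinur, G. Kindler, R. Raz and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica* 23, 2003.

[5] D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *COLT*, 2015. arXiv:1412.4832.

[6] C. Giraud. Estimation of Gaussian graphs by model selection. *Electron. J. Stat.* 2, 2008. arXiv:0710.2044.

[7] C. Giraud, S. Huet and N. Verzelen. Graph selection with GGMselect. arXiv:0907.0619.

[8] A. Gupte, N. Vafa and V. Vaikuntanathan. Sparse linear regression and lattice problems. *TCC*, 2024.

[9] M. Karchmer and A. Wigderson. On span programs. *Structure in Complexity Theory*, 1993.

[10] J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*, 2020. arXiv:1905.01282.

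[11] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. On the power of preconditioning in sparse linear regression. *FOCS*, 2021. arXiv:2106.09207.

[12] J. Kelner, F. Koehler, R. Meka and D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

[13] N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the lasso. *Ann. Statist.* 34, 2006.

[14] S. Misra, M. Vuffray and A. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

[15] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24, 1995.

[16] OpenAI. Announcement of polynomial-factor hardness for the closest vector problem, 2026. Cited from memory and not used in the proofs.

[17] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

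[19] A. Wille and P. Bühlmann. Low-order conditional independence graphs for inferring genetic networks. *Stat. Appl. Genet. Mol. Biol.* 5, 2006.

[20] Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
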